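# How Many Votes Must Be Added or Deleted to Control a Neutral Voting Rule?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia's theorem on vote operations says that the cost of electing an alternative in a large random election is typically $0$, $\Theta(\sqrt n)$, $\Theta(n)$, or $\infty$. It concerns integer generalized scoring rules with a fixed number $m$ of alternatives, and it specifies neither the constants nor the required number $n$ of voters. We determine how far its upper bounds for adding and deleting votes can be improved when votes are independent and uniformly random.

Let $m\to\infty$ and $n/(m\ln m)\to\infty$. Under *every* anonymous and neutral rule, with probability tending to $1$, each alternative can be made a winner (possibly tied) by adding $(1+o(1))\sqrt{2mn\ln m}$ votes, and also by deleting that many. Veto needs this many additions and plurality needs this many deletions. The constant in the previous general bound for adding votes exceeded $m!$.

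Two constructions mark the limits of this result. If neutrality is weakened to each alternative winning with probability at least $1/(2m)$, the worst-case cost for a given alternative becomes $(1+o(1))\sqrt{2\,m!\,n\ln m}$, as $n$ and then $m$ go to infinity. If added votes must come from a uniformly random pool of $n$ votes, the bound for all neutral rules starts to hold only at $n=(m!)^{1+o(1)}$.

## 1. Introduction

A basic measure of the robustness of a voting rule is the number of votes that a strategic individual must tamper with to elect an alternative of her choice. Three types of tampering are commonly studied.

- *Manipulation*: she adds votes of her own design.
- *Control*: she deletes votes, or adds votes from a given pool.
- *Bribery*: she changes existing votes.

When $n$ votes are drawn i.i.d. and the election is close, the critical number of manipulators has order $\sqrt n$. This was shown for positional scoring rules by Procaccia and Rosenschein [14], and for *generalized scoring rules (GSRs)* by Xia and Conitzer [17]. Xia [15] then treated all three types together as *vote operations*, and obtained the four cases $0$, $\Theta(\sqrt n)$, $\Theta(n)$, and $\infty$ for integer GSRs.

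In that theorem the number $m$ of alternatives is fixed. The constant in front of $\sqrt n$ comes from the sensitivity of integer programs [5], and depends on subdeterminants of matrices that describe the rule. The theorem therefore does not say which rules are the most robust, or whether adding votes can cost much more than changing them. Xia also points out that the number of voters needed for the theorem to apply is unknown.

### 1.1 Our Contributions

Our main tool is an inequality that holds for all anonymous rules, all vote distributions, and all $m$ and $n$.

**Theorem 1 (informally put).** Generate $n$ votes i.i.d., and let $q_c$ be the probability that adding $k$ votes cannot make $c$ a winner. Up to an explicit correction factor, the geometric mean of the $q_c$ is at most the Chernoff bound for the probability that a $\mathrm{Binomial}(n,1/m)$ variable exceeds $(n+k)/m$. Deleting votes corresponds to the lower tail.

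For a neutral rule and uniformly random votes, all the $q_c$ are equal. Moreover, these binomial tails are obstacles to manipulating veto and to controlling plurality. We conclude that veto and plurality are asymptotically the hardest anonymous and neutral rules for adding and deleting votes, respectively (Theorem 2).

In particular, fix $m$ and a failure probability $\epsilon$. If the rule's ties are confined to finitely many hyperplanes, the constant in front of $\sqrt n$ can be taken to be
$$2+\sqrt{2(m-1)\ln(2/\epsilon)}$$
under any tie-breaking. This is optimal up to a factor that tends to $1$ as $\epsilon\to0$ (Corollary 1).

We then give two constructions, each with a matching upper bound, again for uniformly random votes.

- **Neutrality cannot be replaced by comparable chances of winning** (Theorem 3). There are integer GSRs in which every alternative wins with probability at least $1/(2m)$, but the constant is about $\sqrt{2\,m!\ln m}$.
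- **Adding votes from a pool can require far more voters** (Theorem 4). With as many as $(m!)^{1-o(1)}$ voters, there is a neutral rule under which a given alternative almost never can be elected by adding votes from a random pool of size $n$.

### 1.2 Related Work and Discussion

**Three related papers.** First, Xia [15] allows arbitrary operations and distributions, but only integer GSRs. He shows with a skewed majority rule that his theorem fails for general anonymous rules. That rule is not neutral. Our upper bounds show that, for uniformly random votes, no neutral rule has typical costs of larger order than $\sqrt n$ for fixed $m$. This includes rules that are not GSRs, such as Dodgson's.

Second, the closest result to ours is Theorem 1.1 of Mossel, Procaccia, and Rácz [12]. For fixed $m$ and a distribution with full support, it covers every anonymous rule in which all alternatives have winning probabilities bounded away from zero. It shows that a specified coalition of $\beta\sqrt n$ voters can probably elect any alternative. For uniform votes and winning probabilities of order $1/m$, their $\beta$ has order $m!\cdot m(\ln m)^{3/2}$. We show that the optimal order is $\sqrt{m!\ln m}$ under this hypothesis, and $\sqrt{m\ln m}$ under neutrality. Their proof also shows that *changing* $O(\sqrt{n\ln m})$ well-chosen votes is enough. Hence, for neutral rules, adding or deleting votes can cost a factor of order $\sqrt m$ more than bribery.

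Third, Xia [16] proves that for many common rules, a coalition of size $B$ can manipulate a uniformly random election with probability $\Theta(\min\{B/\sqrt n,1\})$. The constants there depend on $m$ and on the rule.

Rules have also been compared when all manipulators must prefer the new winner. See Pritchard and Wilson [13] for positional scoring rules, and [6, 7] for recent work. We impose no such condition.

Our proof combines Poissonization with the Harris inequality [9]. The use of this inequality to bound intersecting families goes back to Kleitman [11]. For two outcomes, Goldwasser, Kalai, and Park [8] proved a related bound for symmetric coin-flipping protocols under adaptive corruptions, which likewise does not depend on the number of possible messages.

Our results have two main limitations. They concern the worst case over rules, so a particular rule may be much cheaper to influence. Also, apart from Theorem 1, they are stated for the uniform distribution.

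### 1.3 Structure of the Paper

Sections 2 and 3 give the definitions. Section 4 passes to an electorate of random size, and Section 5 proves the main theorem. Section 6 applies it to neutral rules and proves the matching lower bounds. Section 7 contains the two constructions, and Section 8 lists open questions. Some proofs are in Appendix A.

## 2. Preliminaries

Let $\mathcal C$ be a set of $m\ge2$ alternatives. A vote is a linear order over $\mathcal C$, so there are $N=m!$ possible votes. All rules in this paper are *anonymous*. We therefore identify a profile with its *histogram* $x$, where $x_V$ is the number of copies of the vote $V$. We write $|x|=\sum_Vx_V$, and $x\le y$ if $x_V\le y_V$ for all $V$.

A *voting rule* $r$ assigns a nonempty set $r(x)\subseteq\mathcal C$ of *winners* to every nonzero histogram. It is *resolute* if there is always exactly one winner. It is *neutral* if renaming the alternatives in the votes renames the winners in the same way. An *integer GSR* is a resolute rule whose winner is determined by the comparisons among finitely many integer linear forms in $x$. *Plurality* selects the alternatives with the most first places, and *veto* selects those with the fewest last places.

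Let $P_n$ be the histogram of $n$ votes drawn i.i.d. from a distribution $\pi$, and let $\Phi$ be the standard normal distribution function. For $-1<\gamma<m-1$, define
$$I(\gamma)=\frac{1+\gamma}{m}\ln(1+\gamma)+\frac{m-1-\gamma}{m}\ln\Big(1-\frac{\gamma}{m-1}\Big).$$
This is the relative entropy of a coin with bias $(1+\gamma)/m$ with respect to a coin with bias $1/m$. We have $I(0)=I'(0)=0$ and $I''(\gamma)=1/((1+\gamma)(m-1-\gamma))$. Hence, uniformly in $m$,
$$I(\gamma)=(1+O(|\gamma|))\,\frac{\gamma^2}{2(m-1)}\qquad\text{for }|\gamma|\le\tfrac12. \tag{1}$$

We use the following standard facts.

**(F1)** Consider events determined by finitely many independent real random variables. If the events are all increasing, or all decreasing, then the probability of their intersection is at least the product of their probabilities [9].

**(F2)** Let $S$ be Poisson with mean $\lambda$. The Chernoff bound $e^{u-\lambda}(\lambda/u)^u$ bounds $\Pr(S\ge u)$ when $u\ge\lambda$, and bounds $\Pr(S\le u)$ when $0<u\le\lambda$. If $\lambda$ is an integer, then $\Pr(S\ge\lambda)$ and $\Pr(S\le\lambda)$ are both at least $1/2$ [4].

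**(F3)** Throw $n$ balls independently and uniformly into $m$ bins, and let $X_1,\dots,X_m$ be the loads. For $0<j<n$, we have $\Pr(X_1=j)\ge e^{-nI(mj/n-1)}/\sqrt{8j}$ [1, Lemma 4.7.1]. Moreover, $\Pr(\forall i: X_i\le u)\le\prod_i\Pr(X_i\le u)$, and the same inequality holds for the events $X_i\ge u$ [10].

**(F4)** Two sets with standard Gaussian measures $a,b>0$ are at Euclidean distance at most $\sqrt{2\ln(1/a)}+\sqrt{2\ln(1/b)}$. This follows from Gaussian isoperimetry [2].

## 3. Vote Operations

**Definition 1.** Given a rule $r$, a profile $x$, a pool $x'$, and an alternative $c$, let
$$\begin{aligned}
\mathrm{ADD}(x,c)&=\min\{|y|-|x| : y\ge x,\ c\in r(y)\},\\
\mathrm{DEL}(x,c)&=\min\{|x|-|y| : 0\ne y\le x,\ c\in r(y)\},\\
\mathrm{CAV}(x,x',c)&=\min\{|y|-|x| : x\le y\le x+x',\ c\in r(y)\},
\end{aligned}$$
where $\min\emptyset=\infty$.

For resolute rules, these are the constructive problems called UCO, opt-CDV, and opt-CAV in [15]. The next definition treats the first two together.

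**Definition 2.** Let $|x|=n$, and let $k>-n$ be an integer. An alternative $c$ is *$k$-reachable* from $x$ if $c\in r(y)$ for some $y$ with $|y|=n+k$ and either $y\ge x$ or $y\le x$. Let $q_c(k)$ be the probability that $c$ is not $k$-reachable from $P_n$.

For $k\ge0$, with $k<n$ in the second inequality, we have
$$\Pr(\mathrm{ADD}(P_n,c)>k)\le q_c(k),\qquad \Pr(\mathrm{DEL}(P_n,c)>k)\le q_c(-k). \tag{2}$$
Reachability uses exactly $|k|$ operations. Bounds on $q_c(k)$ therefore also apply to a coalition of $k$ voters who must all vote, as in [12].

## 4. The Poisson Formulation

Take an infinite i.i.d. sequence of votes from $\pi$, whose first $n$ terms form $P_n$. Let $S$ be an independent Poisson variable with mean $\lambda>0$, and let $Y$ be the histogram of the first $S$ votes. The coordinates $Y_V$ are then independent Poisson variables with means $\lambda\pi(V)$.

**Lemma 1.** *For each $c\in\mathcal C$, let $B_c$ be a set of histograms of size $n$, and let $b_c=\Pr(P_n\in B_c)$. Then*
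$$\Pr(\forall c\ \exists x\in B_c: x\le Y)\ \ge\ \Pr(S\ge n)^m\prod_c b_c,$$
$$\Pr(\forall c\ \exists x\in B_c: x\ge Y)\ \ge\ \Pr(S\le n)^m\prod_c b_c.$$

**Proof of Lemma 1.** For a fixed $c$, the event that $x\le Y$ for some $x\in B_c$ is increasing in $Y$. It occurs whenever $S\ge n$ and $P_n\in B_c$, so its probability is at least $\Pr(S\ge n)\,b_c$. The first inequality follows from (F1). For the second, the corresponding event is decreasing, and it occurs whenever $S\le n$ and $P_n\in B_c$. ∎

## 5. The Main Theorem

We first look at the two rules that will turn out to be extremal.

**Example 1.** Let $\pi$ be uniform. Under veto, let $X_c$ be the number of votes in $P_n$ that rank $c$ last. After $k$ additions, a winner has at most $(n+k)/m$ last places, while $c$ still has at least $X_c$. Thus
$$\mathrm{ADD}(P_n,c)\ge mX_c-n.$$
Under plurality, let $X_c$ instead count first places. After $k$ deletions, a winner has at least $(n-k)/m$ first places. Thus
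$$\mathrm{DEL}(P_n,c)\ge n-mX_c.$$
In both cases the $X_c$ are distributed as the loads in (F3).

These obstacles come from averaging scores over the alternatives. A general rule has no scores, yet the same rate function $I$ bounds its failure probabilities.

**Theorem 1.** *Let $r$ be any anonymous rule, and let $\pi$ be any distribution over votes. Let $n\ge1$, let $k$ be an integer with $-n<k<(m-1)n$, and put $\gamma=k/n$. Then*
$$\Big(\prod_{c\in\mathcal C}q_c(k)\Big)^{1/m}\le 2\exp\Big(-nI(\gamma)+\sqrt n\,\Big|\ln\Big(1-\frac{\gamma}{m-1}\Big)\Big|\Big). \tag{3}$$

**Proof of Theorem 1.** Let $B_c$ be the set of histograms of size $n$ from which $c$ is not $k$-reachable. In Step 1 we show that the event in Lemma 1 forces $S$ to lie beyond $n+k$. In Step 2 we choose $\lambda$.

*Step 1.* Let $k\ge0$, and suppose that for every $c$ there is $x^c\in B_c$ with $x^c\le Y$. If $S\le n+k$, add arbitrary votes to $Y$ to obtain a histogram $y$ of size $n+k$. Take any $c\in r(y)$. Since $y\ge x^c$, this $c$ is $k$-reachable from $x^c$, which is a contradiction. Therefore $S>n+k$.

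Now let $k<0$, and suppose that for every $c$ there is $x^c\in B_c$ with $x^c\ge Y$. If $S\ge n+k$, remove votes from $Y$ to obtain a histogram $y$ of size $n+k\ge1$. Any $c\in r(y)$ gives the same contradiction. Therefore $S<n+k$.

Define
$$(p_0,p_1)=\begin{cases}\big(\Pr(S\ge n),\ \Pr(S\ge n+k)\big)&\text{if }k\ge0,\\ \big(\Pr(S\le n),\ \Pr(S\le n+k)\big)&\text{if }k<0.\end{cases}$$
Lemma 1 now gives $p_0^m\prod_cq_c(k)\le p_1$ for every $\lambda>0$.

*Step 2.* Put $\rho=1-\gamma/(m-1)>0$ and $\lambda=\rho n$. The following estimate is proved in the appendix.

**Claim 1.** $p_0\ge\frac12\exp\big(n-\lambda+n\ln\rho-\sqrt n\,|\ln\rho|\big)$.

Put $u=n+k$. We have $u\ge\lambda$ if $k\ge0$, and $u\le\lambda$ if $k<0$. In both cases (F2) gives $\ln p_1\le u-\lambda+u\ln(\lambda/u)$. Our choice of $\lambda$ makes $(u-\lambda)/m=n-\lambda$. Consequently,
$$\frac{\ln p_1}{m}-\ln p_0\le \ln2+\sqrt n\,|\ln\rho|+n\Big(\frac{1+\gamma}{m}\ln\frac{\rho}{1+\gamma}-\ln\rho\Big).$$
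The last bracket equals $-I(\gamma)$, which proves (3). ∎

**Comments on the proof.** A natural approach is to find a cheap bribery and imitate it with added votes. However, imitating the removal of one ranking may require adding copies of all the others, which brings in a power of $m!$. Theorem 3 shows that this loss can really occur when one knows only the winning probability of $c$. The proof above avoids it by treating all alternatives at once and using the fact that every profile has a winner.

## 6. Applications of the Main Theorem

From now on, $\pi$ is the uniform distribution.

### 6.1 Veto and Plurality Are Extremal

**Theorem 2.** *Let $(\mathrm{VO},r^*)$ be either $(\mathrm{ADD},\text{veto})$ or $(\mathrm{DEL},\text{plurality})$, and let the votes be uniformly random. The following upper bounds hold uniformly over all anonymous and neutral rules and all alternatives $c$.*

*(a) Fix $t>0$ and let $n/m\to\infty$, with $m$ fixed or growing. Then*
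$$\Pr\big(\mathrm{VO}(P_n,c)>t\sqrt{(m-1)n}\big)\le2\exp\Big(-\frac{t^2}{2}+\frac{t}{\sqrt{m-1}}\Big)+o(1).$$
*Under $r^*$, this probability is at least $1-\Phi(t)-o(1)$.*

*(b) Fix $\epsilon\in(0,1)$, and let $m\to\infty$ and $n/(m\ln m)\to\infty$. With probability $1-o(1)$,*
$$\max_c\mathrm{VO}(P_n,c)\le(1+\epsilon)\sqrt{2mn\ln m}.$$
*Under $r^*$, this maximum exceeds $(1-\epsilon)\sqrt{2mn\ln m}$ with probability $1-o(1)$.*

*(c) Fix $m$. Fix $\gamma\in(0,m-1)$ for $\mathrm{ADD}$, or $\gamma\in(-1,0)$ for $\mathrm{DEL}$. As $n\to\infty$,*
$$\Pr\big(\mathrm{VO}(P_n,c)>|\gamma|n\big)\le e^{-nI(\gamma)+o(n)}.$$
*Under $r^*$, this probability is $e^{-nI(\gamma)+o(n)}$.*

**Proof of Theorem 2.** Throughout, the sign $\pm$ is $+$ for ADD and $-$ for DEL. The rule and the distribution are invariant under renaming alternatives, so $q_c(k)$ does not depend on $c$. Hence (3) bounds each $q_c(k)$, and (2) transfers the bound to VO. For the lower bounds we use $\mathrm{VO}(P_n,c)\ge\pm(mX_c-n)$ from Example 1.

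(a) Take $k=\pm\lfloor t\sqrt{(m-1)n}\rfloor$. Then $k/n\to0$, and by (1) the exponent in (3) is $-t^2/2+t/\sqrt{m-1}+o(1)$. For the lower bound, $mX_c-n$ has mean $0$ and variance $(m-1)n$. It is asymptotically normal because the variance of the binomial variable $X_c$ tends to infinity.

(b) Take $k=\pm\lfloor(1+\epsilon)\sqrt{2mn\ln m}\rfloor$. Again $k/n\to0$. By (1), $nI(k/n)=((1+\epsilon)^2+o(1))\ln m$, and the other term in the exponent of (3) is $O(\sqrt{(\ln m)/m})$. Thus $q_c(k)=o(1/m)$, and a union bound over $c$ proves the upper bound.

For the lower bound, put $K=(1-\epsilon)\sqrt{2mn\ln m}$. There are at least $\sqrt{n/m}-1$ integers $j$ with
$$K<\pm(mj-n)\le K+\sqrt{mn}.$$
Each of them satisfies $j=(1+o(1))n/m$ and, by (1), $nI(mj/n-1)=((1-\epsilon)^2+o(1))\ln m$. Summing the first bound in (F3) over these $j$ gives
$$p:=\Pr\big(\pm(mX_c-n)>K\big)\ge m^{-(1-\epsilon)^2-o(1)}.$$
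By the second part of (F3), the probability that this event occurs for no $c$ is at most $(1-p)^m=o(1)$.

(c) Apply (3) with $k=\pm\lfloor|\gamma|n\rfloor$. For the lower bound, apply (F3) to the integer $j$ closest to $n/m$ that satisfies $\pm(mj-n)>|\gamma|n$. Both bounds follow from the continuity of $I$. ∎

The number of voters in part (b) cannot be reduced much. If $n\le(1-\epsilon)m\ln m$, then by the coupon collector's theorem, with probability $1-o(1)$ some alternative is never ranked first. Its deletion cost under plurality is $\infty$.

### 6.2 A Corollary for Resolute Rules

Theorem 2 allows $c$ to be a tied winner. In the setting of [15], where $m$ is fixed and the rule is resolute, ties can often be removed at constant cost.

Call a resolute rule *neutral up to tie-breaking* if it always selects a winner of some anonymous and neutral rule $r$, where the histograms with $|r(x)|>1$ lie in finitely many hyperplanes. Examples are the nonconstant positional scoring rules, maximin, STV, and ranked pairs. For these, $r$ lists the winners under all ways of breaking ties.

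**Corollary 1.** *Fix $m$, $\epsilon\in(0,1/2)$, and an anonymous resolute rule that is neutral up to tie-breaking. Put $\beta=2+\sqrt{2(m-1)\ln(2/\epsilon)}$. For uniformly random votes, every $c$, and $\mathrm{VO}\in\{\mathrm{ADD},\mathrm{DEL}\}$,*
$$\limsup_{n\to\infty}\Pr\big(\mathrm{VO}(P_n,c)>\beta\sqrt n\big)<\epsilon.$$
*For veto (adding) and plurality (deleting), this inequality fails whenever $\beta<\sqrt{m-1}\,\Phi^{-1}(1-\epsilon)$.*

The ratio of the two constants tends to $1$ as $\epsilon\to0$. The proof is in the appendix.

## 7. Limits of the Main Theorem

### 7.1 Rules That Are Not Neutral

Call a rule *balanced* if, for all sufficiently large $n$, each alternative wins in $P_n$ with probability at least $1/(2m)$. This is the type of hypothesis used in [12]. The next theorem shows that it leads to a far larger constant than neutrality does.

**Theorem 3.** *Let $\mathrm{VO}\in\{\mathrm{ADD},\mathrm{DEL}\}$, let $\epsilon\in(0,1)$, and let the votes be uniformly random.*

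*(a) For every fixed $m$, every anonymous balanced rule, every $c$, and every $\beta>\sqrt{2\ln(2m)}+\sqrt{2\ln(1/\epsilon)}$,*
$$\limsup_{n\to\infty}\Pr\big(\mathrm{VO}(P_n,c)>\beta\sqrt{m!\,n}\big)\le\epsilon.$$

*(b) For every sufficiently large $m$, there are a balanced integer GSR and an alternative $c$ such that*
$$\liminf_{n\to\infty}\Pr\big(\mathrm{VO}(P_n,c)>(1-\epsilon)\sqrt{2\,m!\,n\ln m}\big)\ge1-\epsilon.$$

Both parts use the normalized histogram $z(x)$, defined by
$$z(x)_V=\frac{x_V-|x|/N}{\sqrt{n/N}}.$$
By the Central Limit Theorem, $z(P_n)$ converges in distribution to a standard Gaussian vector $G$ on the hyperplane $\sum_Vz_V=0$. Equivalently, $G$ consists of $N$ independent standard normal variables minus their average. Part (a) is proved in the appendix.

**Proof of Theorem 3(b).** We first treat ADD. The idea is to let an alternative win only when one particular ranking is unusually rare, since added votes can dilute that ranking only very slowly.

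*The rule.* Fix a vote $V_0$, and define
$$T(x)=\frac{x_{V_0}-|x|/N}{\max_Vx_V-|x|/N},$$
with $T(x)=1$ when the denominator is zero. Then $T(P_n)$ converges in distribution to $G_{V_0}/\max_VG_V$. For $m\ge3$, the distribution function $F$ of this limit is continuous except for a jump of size $1/N$ at its largest value $1$. We can therefore choose rational numbers $t_1<\dots<t_{m-1}<1$ with $|F(t_i)-i/m|<1/(4m)$.

Put $t_0=-\infty$ and $t_m=1$, and elect $c_i$ when $t_{i-1}<T(x)\le t_i$. This rule is balanced. Its winner is determined by comparisons among the linear forms $x_V$, $Nx_{V_0}-|x|$, and $t_i(Nx_V-|x|)$ for $1\le i<m$. Clearing denominators shows that it is an integer GSR.

*The first threshold.* In the rest of the proof, $o(1)$ refers to $m\to\infty$. Choose $a>0$ with $\Pr(G_{V_0}\le-a)=3/m$, so that $a=(1+o(1))\sqrt{2\ln m}$. Put $M=\sqrt{2\ln(Nm)}$ and $\theta=a/M=o(1)$. A union bound gives $\Pr(\max_VG_V>M)\le1/m$. Hence $F(-\theta)\ge2/m>F(t_1)$, and so $t_1<-\theta$.

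*The cost.* Put $\beta=(1-\epsilon)\sqrt{2\ln m}$. Suppose that $c_1$ wins in a histogram $y$ obtained from $P_n$ by adding at most $\beta\sqrt{Nn}$ votes. Then $z(y)_V\ge z(P_n)_V-\beta$ for every $V$. Since $T(y)<-\theta$, we also have $z(y)_{V_0}+\theta\max_Vz(y)_V\le0$. Together, these give
$$z(P_n)_{V_0}+\theta\max_Vz(P_n)_V\le(1+\theta)\beta.$$
As $n\to\infty$, the upper limit of the probability of this event is at most
$$\Pr\big(G_{V_0}+\theta\max_VG_V\le(1+\theta)\beta\big). \tag{4}$$
Now $\max_VG_V/M\to1$ in probability as $m\to\infty$, and $G_{V_0}$ has variance at most $1$. So $(G_{V_0}+\theta\max_VG_V)/\sqrt{2\ln m}\to1$ in probability, and (4) is at most $\epsilon$ for large $m$.

For DEL, use $T(x)=(|x|/N-x_{V_0})/(|x|/N-\min_Vx_V)$. Deleting at most $\beta\sqrt{Nn}$ votes lowers each coordinate of $-z$ by at most $\beta$. Since $-G$ has the same distribution as $G$, the same proof applies to $-z$. ∎

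### 7.2 Control by Adding Votes from a Pool

Following [15], let the pool $P'_n$ consist of $n$ further i.i.d. votes. We take them to be uniform and independent of $P_n$. Manipulation and deletion obey Theorem 2(b) as soon as $n$ is large compared with $m\ln m$. For a pool, the corresponding threshold is $(m!)^{1+o(1)}$.

**Theorem 4.** *Let the votes and the pool be uniformly random.*

*(a) Fix $\epsilon>0$, let $m\to\infty$, and let $n\ge105\,m!\,m\ln m$. Under every anonymous and neutral rule, with probability $1-o(1)$,*
$$\max_c\mathrm{CAV}(P_n,P'_n,c)\le(1+\epsilon)\sqrt{2mn\ln m}.$$

*(b) For all integers $m,s\ge2$ and $n$ with $s\le n\le(m!)^{1-1/s}$, there is an anonymous and neutral rule, depending on $m$, $s$, and $n$, such that for every $c$,*
$$\Pr\big(\mathrm{CAV}(P_n,P'_n,c)=\infty\big)\ge1-\frac{4(4s)^s}{m}.$$

With $s=\lfloor\sqrt{\ln m}\rfloor$, part (b) reaches $n=(m!)^{1-o(1)}$, and the probability is at least $1-m^{-1+o(1)}$. Appendix B of [15] asks how often the cost of adding votes from a pool is infinite. Part (b) shows that for a neutral rule this can be the typical case in a very large electorate. Part (a) is proved in our appendix.

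**Proof of Theorem 4(b).** The rule lets one distinguished tuple of votes decide the election. We choose the tuple by a random priority order, as in min-wise hashing [3], and we make the priorities independent of the names of the alternatives.

*The rule.* View a vote as a bijection $V:\{1,\dots,m\}\to\mathcal C$, where $V(1)$ is its top alternative. The *pattern* of a tuple $(V_1,\dots,V_s)$ is $(V_1^{-1}V_2,\dots,V_1^{-1}V_s)$. Two tuples have the same pattern if and only if a single permutation of $\mathcal C$ maps one to the other.

Fix a linear order $\prec$ on all patterns. Given a profile, form all $s$-tuples of its votes, allowing repetitions, and keep those whose pattern comes first in $\prec$. The winners are the alternatives $V_1(1)$ of the tuples that are kept. This rule is anonymous and neutral.

*Few alternatives can be elected.* Let $R$ be the number of alternatives with finite cost, and let $D$ be the number of distinct patterns formed from $P_n$. Every alternative counted by $R$ equals $V_1(1)$ for some tuple from the $2n$ votes whose pattern comes no later than every pattern of $P_n$.

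Choose $\prec$ uniformly at random. Given the votes, each of the $(2n)^s$ tuples has this property with probability at most $1/D$. Therefore
$$\mathbb E[R]\le(2n)^s\,\mathbb E[1/D]. \tag{5}$$

*There are many patterns.* Choose $s$ disjoint groups of $g=\lfloor n/s\rfloor\ge n/(2s)$ voters from the original electorate. A *transversal* is a tuple whose $i$th voter belongs to the $i$th group. Let $Z$ be the number of ordered pairs of transversals with the same pattern, including identical pairs. The Cauchy–Schwarz inequality gives $g^{2s}\le DZ$.

Suppose that two transversals differ in $j<s$ positions. They share a voter, so only the identity permutation can map one tuple of votes to the other. Their patterns therefore agree with probability $N^{-j}$. If the transversals differ in all positions, their patterns are independent and uniform, and agree with probability $N^{-(s-1)}$. Since $gs\le N$ and $g^s\le N^{s-1}$,
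$$\mathbb E[Z]\le g^s\Big(\big(1+\tfrac gN\big)^s+\frac{g^s}{N^{s-1}}\Big)\le(e+1)g^s.$$
Hence $\mathbb E[1/D]\le4/g^s$, and (5) gives $\mathbb E[R]\le4(4s)^s$.

Some fixed order $\prec$ satisfies the same bound. For that order, neutrality implies that each alternative has finite cost with probability $\mathbb E[R]/m$. ∎

The rule just constructed depends only on which counts $x_V$ are positive. With alphabetical tie-breaking it becomes an integer GSR, and its costs can only increase.

## 8. Discussions and Future Work

For uniformly random votes, we determined the asymptotically optimal worst-case constants for adding and deleting votes, both for neutral rules and for balanced rules. Two directions remain open.

**Exact extremality.** Veto and plurality match the general bounds for small failure probabilities, for the most expensive alternative, and for large deviations. For a fixed $t$, the two bounds in Theorem 2(a) do not coincide. We do not know whether these rules also maximize the median cost asymptotically.

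**Other settings.** Theorem 1 holds for every distribution, but we used symmetry to pass from a geometric mean to a particular alternative. It would be interesting to find other natural conditions that permit this step. The proof also ignores the preferences of the manipulators, so it does not bound the minimum manipulation coalition size studied in [13, 15].

## Appendix A. Proofs

**Proof of Claim 1.** Let $S'$ be Poisson with mean $n$. For every $j$, we have $\Pr(S=j)=e^{n-\lambda}\rho^j\Pr(S'=j)$. Let $A$ be the event $S'\ge n$ if $k\ge0$, and the event $S'\le n$ if $k<0$. In the first case $\rho\le1$, and in the second case $\rho>1$. In both cases,
$$p_0=e^{n-\lambda}\rho^n\,\Pr(A)\;\mathbb E\big[e^{-|\ln\rho|\,|S'-n|}\,\big|\,A\big].$$
By (F2), $\Pr(A)\ge1/2$. Since $S'-n$ has mean $0$ and variance $n$,
$$\mathbb E\big[|S'-n|\,\mathbf 1_A\big]=\tfrac12\,\mathbb E|S'-n|\le\tfrac12\sqrt n.$$
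Thus $\mathbb E[\,|S'-n|\mid A]\le\sqrt n$, and Jensen's inequality proves the claim. ∎

**Proof of Corollary 1.** Let $r$ be the underlying neutral rule, and suppose that its ties lie in $\tau$ hyperplanes. The product of their equations is a nonzero polynomial of degree $\tau$. No such polynomial vanishes at all nonnegative integer vectors $v$ with $|v|\le\tau$, because these values determine it by Newton interpolation. The same holds after translating or reflecting the variables.

It follows that for every $x$, some $x+v$ with $v\ge0$ and $|v|\le\tau$ has a unique winner. If all coordinates of $x$ exceed $\tau$, the same is true of some $x-v$.

Let $r^+(x)$ be the set of alternatives that become the unique winner of $r$ after at most $\tau$ additions. Define $r^-(x)$ in the same way with deletions if all coordinates of $x$ exceed $\tau$, and put $r^-(x)=\mathcal C$ otherwise. Both are anonymous and neutral rules, so Theorem 2(a) applies to them.

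With probability $1-o(1)$, all coordinates of $P_n$ remain above $\tau$ after any $\beta\sqrt n$ deletions. So, after making $c$ a winner of $r^+$ or $r^-$ with at most $\beta\sqrt n-\tau$ operations, at most $\tau$ more operations elect $c$ under every tie-breaking. Since $\tau$ does not depend on $n$ and the bound in Theorem 2(a) is continuous in $t$, that bound holds for the resolute rule.

Put $w=\sqrt{2\ln(2/\epsilon)}$ and $t=\beta/\sqrt{m-1}=w+2/\sqrt{m-1}$. The bound becomes $2e^{-tw/2}<2e^{-w^2/2}=\epsilon$. The last assertion follows from the lower bound in Theorem 2(a), because tie-breaking cannot decrease the cost. ∎

**Proof of Theorem 3(a).** Put $k=\pm\lfloor\beta\sqrt{Nn}\rfloor$, with the sign chosen as in Theorem 2. Suppose that $q_c(k)>\epsilon$ for infinitely many $n$. For these $n$, let $B$ be the set of histograms of size $n$ from which $c$ is not $k$-reachable. Let $W$ be the set of histograms of size $n+k$ in which $c$ wins.

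Both $z(P_n)$ and $z(P_{n+k})$ converge in distribution to $G$, and hence their laws converge in the Lévy–Prokhorov metric. So there are numbers $\eta_n\to0$ such that the $\eta_n$-neighborhoods of $z(B)$ and $z(W)$ have Gaussian measures at least $\epsilon-\eta_n$ and $1/(2m)-\eta_n$, respectively.

By (F4), there is a constant $\beta'<\beta$ with the following property. For all large such $n$, some $x\in B$ and $y\in W$ satisfy $\|z(y)-z(x)\|_2\le\beta'$. For every $V$,
$$y_V-x_V=\frac kN+\sqrt{\frac nN}\,\big(z(y)_V-z(x)_V\big).$$
For large $n$ we have $|k|/N>\beta'\sqrt{n/N}$, so all these differences have the sign of $k$. Then $c$ is $k$-reachable from $x$, which is a contradiction. The result follows from (2). ∎

**Proof of Theorem 4(a).** Put $\mu=n/N\ge105\,m\ln m$ and $k=\lfloor(1+\epsilon)\sqrt{2mn\ln m}\rfloor$, so that $k/n\to0$. Let $B_c$ consist of the histograms $x$ of size $n$ that satisfy two conditions:

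1. every coordinate of $x$ is at least $3\mu/4$;
2. $c$ cannot be made a winner by adding at most $k$ votes with at most $\mu/2$ copies of each ranking.

By neutrality, $b=\Pr(P_n\in B_c)$ does not depend on $c$.

Apply Lemma 1 with $\lambda=n$. Suppose that for every $c$ there is $x^c\in B_c$ with $x^c\le Y$. If $S\le n+k$ and $Y_V\le5\mu/4$ for all $V$, then for $c\in r(Y)$ the addition $Y-x^c$ contradicts condition 2. Hence, by (F2),
$$(b/2)^m\le\Pr(S>n+k)+\sum_V\Pr(Y_V>5\mu/4)\le e^{-(1-o(1))k^2/(2n)}+Ne^{-\mu/35}.$$
Here we used $\frac54\ln\frac54-\frac14>\frac1{35}$. Since $N\le m^m$, the last term is at most $m^{-2m}$. Taking $m$th roots gives
$$b\le2m^{-(1+\epsilon)^2+o(1)}+2m^{-2}=o(1/m).$$

By the binomial Chernoff bound, the probability that some ranking occurs fewer than $3\mu/4$ times in $P_n$ or in $P'_n$ is at most $2Ne^{-\mu/32}=o(1)$. So, with probability $1-o(1)$, $P_n$ satisfies condition 1 but lies in no $B_c$, and the pool contains at least $\mu/2$ copies of every ranking. In that case every alternative can be made a winner with at most $k$ votes from the pool. ∎
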